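\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathtools,enumerate,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\cj}{\mathrm{c}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ip}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rge}{rge}
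\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\End}{End}

\title{The chain rule characterizes set-valued conjugation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a qualification condition, the conjugate of a composition of convex set-valued functions is found by adding the two conjugates and minimizing over the intermediate dual variable. We treat this chain rule as a functional equation and solve it. Consider any transform that assigns a proper closed convex function of finitely many variables to each closed convex set-valued function between Euclidean spaces, and that preserves identities. If it obeys the chain rule under the usual qualification conditions, then, up to affine changes and inert variables, it is a direct sum of copies of the conjugate. No continuity, monotonicity, injectivity, or bound on the number of variables is assumed. It follows that no nontrivial transform of this kind closes a single duality gap of the conjugate. We also obtain a characterization of the scalar Legendre-Fenchel transform.\\[5pt]
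\textbf{Keywords and phrases:} set-valued function, composition, conjugation, chain rule, functional equation, duality gap, Legendre-Fenchel transform\\[5pt]
\textbf{Mathematics Subject Classification (2020):} 26E25, 39B52, 49J53, 49N15, 52A41.
\end{abstract}

\section{Introduction}\label{sec:intro}

Conjugation is useful because it comes with a calculus: the conjugate of a function built from simpler ones can be computed from the conjugates of its parts. For set-valued functions, the basic building operation is composition. Images, inverse images, sums, and intersections can all be expressed through it.

A conjugation theory for functions with values in complete lattices of sets was developed in \citet{ham09}; see also \citet{schrage} and \citet{survey}. The conjugate of a set-valued function $F$ is determined by the numbers $\varphi^\ast_{F,y^\ast}(x^\ast)$, the conjugates of its scalarizations. For a composition, one has the \emph{chain rule}
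\begin{equation}\label{eq:intro}
\varphi^\ast_{F\circ G,z^\ast}(x^\ast)=\inf_{y^\ast}\big(\varphi^\ast_{G,y^\ast}(x^\ast)+\varphi^\ast_{F,z^\ast}(y^\ast)\big)
\end{equation}
under suitable assumptions. A formula of this form in locally convex spaces is the main result of \citet{ararat}, which is our starting point. In finite dimensions, \eqref{eq:intro} holds under a relative interior condition or under polyhedrality; see \citet[Section~38]{rock} and \citet{nam}. The view of duality as an operation that respects composition is developed in \citet{bonchi} and \citet{stein}.

These works fix the conjugate and ask when \eqref{eq:intro} is valid. Two questions point in the other direction. First, is this the only notion of conjugate with a chain rule? Second, can the assumptions behind \eqref{eq:intro} be removed by choosing a better notion? The second question is reasonable because duality gaps of individual convex programs can be closed by modifying the dual problem or adding variables to it, as in \citet{bw} and \citet{ramana}.

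Characterizations of duality are known in other terms. \citet{am09} proved that the Legendre-Fenchel transform is, up to affine changes, the only order-reversing involution on closed convex functions; \citet{irs} treat Banach spaces. Other results use the lattice operations \citep{bs}, the exchange of sums and infimal convolutions \citep{am07}, or the valuation property \citep{li}. In all of them, the space on which the transformed object lives is prescribed. Hence they do not apply to dualities with additional variables. The idea of reading a chain rule as a functional equation is due to \citet{akm}, who applied it to the derivative.

In this paper, we answer both questions for closed convex transforms with finitely many variables that preserve identities. The space of dual variables attached to $\R^n$ may have any finite dimension, and nothing is assumed about how the transformed function depends on $F$. In contrast to the characterizations above, we use all dimensions $n$ together. The main result (Theorem~\ref{thm:main}) shows that every solution of the chain rule for qualified compositions with closed graph is a direct sum of inert variables, copies of the original function, and copies of the conjugate. If the rule is required for all qualified compositions, then the copies of the original function disappear (Corollary~\ref{cor:unique}). Every nontrivial solution then satisfies the chain rule for exactly the same pairs $(F,G)$ as the conjugate (Corollary~\ref{cor:gap}). We also give a uniqueness statement in locally convex spaces (Corollary~\ref{cor:lcs}) and the corresponding classification for extended real-valued functions (Theorem~\ref{thm:scalar}).

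The main difficulty is to show that the dual variables consist of vectors and covectors only, and not of matrices or higher tensors. Passing to affine hulls would linearize the problem, but it does not respect composition. We isolate a part of the transform on which it does. This part is indexed by the morphisms of the $Q$-construction of \citet{quillen}, although no $K$-theory is used. A weight argument then excludes higher tensors. The separate copies come from the Riesz decomposition property, which the chain rule forces on the cone of multipliers.

Section~\ref{sec:prelim} fixes the notation and collects some tools. Section~\ref{sec:main} presents the main theorem and its consequences. The proof occupies Section~\ref{sec:proof}, and Section~\ref{sec:conc} records what remains open.

\section{Preliminaries}\label{sec:prelim}

We follow \citet{rock} for finite-dimensional convex analysis. A \emph{Euclidean space} is one of the spaces $\R^n$, $n\geq0$. It is identified with its dual, and $\R^n\times\R^m$ is identified with $\R^{n+m}$. The indicator function $I_C$ equals $0$ on $C$ and $+\infty$ elsewhere. The positive dual cone of a cone $C$ is denoted by $C^+$.

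\subsection{Kernels}

Let $S,S',S''$ be finite-dimensional real linear (or affine) spaces. A \emph{kernel} from $S$ to $S'$ is a proper closed convex function $f\colon S\times S'\to(-\infty,+\infty]$. If $f'$ is a kernel from $S'$ to $S''$, then we set
\[
(f'\star f)(s,s'')\coloneqq\inf_{s'\in S'}\big(f(s,s')+f'(s',s'')\big).
\]
The unit of this operation is the indicator function of the diagonal, denoted by $\delta$ on every space.

\begin{lemma}\label{lem:split}
Let $S,P,D$ be finite-dimensional linear spaces. Let $f$ be a proper closed convex function on $S\times P\times D$ with $f(s,2p,q/2)=f(s,p,q)$ for all $s,p,q$.
\begin{enumerate}[(i)]
\item If $(s,p,q)\in\dom f$, then $f(v+(0,p,0))\leq f(v)$ and $f(v+(0,0,q))\leq f(v)$ for every $v$.
\item If also $f(s,-p,-q)=f(s,p,q)$ for all $s,p,q$, then there are subspaces $P'\subseteq P$, $D'\subseteq D$ such that $f(s,p,q)=f(s,0,0)+I_{P'}(p)+I_{D'}(q)$.
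\end{enumerate}
\end{lemma}

\begin{proof}
The points $(1-2^{-n})v+2^{-n}(s,2^np,2^{-n}q)$ converge to $v+(0,p,0)$, and the values of $f$ at them are at most $(1-2^{-n})f(v)+2^{-n}f(s,p,q)$. Closedness gives the first inequality in (i), and the second is symmetric. In (ii), let $P',D'$ be the linear spans of the projections of $\dom f$ to $P,D$. By (i), $f$ is constant along $\{0\}\times P'\times D'$, and it equals $+\infty$ outside $S\times P'\times D'$.
\end{proof}

\subsection{Set-valued functions}

For a set-valued function $F\colon\X\to2^\Y$, we write $\dom F$, $\rge F$, $\gr F$, and $F^{-1}$ for its domain, range, graph, and inverse. We call $F$ \emph{convex}, \emph{closed}, \emph{polyhedral}, or \emph{linear} if $\gr F$ is convex, closed, a convex polyhedron, or a subspace. A single-valued map, such as a matrix $A$, is regarded as a set-valued function; thus $A^{-1}$ is always defined. A set $C\subseteq\Y$ is regarded as the function on $\R^0$ with value $C$. The \emph{product} of $F\colon\Y\to2^\Z$ and $G\colon\X\to2^\Y$ is
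\[
FG(x)\coloneqq\bigcup_{y\in G(x)}F(y).
\]

\begin{lemma}\label{lem:retract}
Let $S,S'$ be nonempty finite-dimensional affine spaces.
\begin{enumerate}[(i)]
\item Let $G\colon S\to2^{S'}$ and $F\colon S'\to2^S$ be convex with $FG=\id$, and put $B\coloneqq\rge G\cap\dom F$. There is an affine surjection $\theta\colon B\to S$ with $F(t)=G^{-1}(t)=\{\theta(t)\}$ for every $t\in B$. In particular, $\dim S\leq\dim S'$. If the dimensions are equal, then $F,G$ are mutually inverse affine bijections.
\item Let $f,f'$ be kernels from $S$ to $S'$ and from $S'$ to $S$ with $f'\star f=\delta$, and let $\dim S'\leq\dim S$. Then $f(s,t)=\delta(\alpha(s),t)+\gamma(s)$ and $f'(t,s)=\delta(\alpha(s),t)-\gamma(s)$ for an affine bijection $\alpha$ and an affine function $\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $s\in G^{-1}(t)$ and $s'\in F(t)$, then $s'\in FG(s)=\{s\}$. This defines $\theta$, which is onto since $s\in FG(s)$ for all $s$. Its graph $\gr F\cap\gr G^{-1}$ is convex, so $\theta$ extends to an affine map on $\aff B$. If the dimensions are equal, then the extension is a bijection from $S'$ to $S$, and $\theta(B)=S$ forces $B=S'$.

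(ii) Applying (i) to the domains of $f,f'$ gives $\alpha$. The real-valued convex functions $s\mapsto f(s,\alpha(s))$ and $s\mapsto f'(\alpha(s),s)$ add up to zero, so they are affine.
\end{proof}

For Euclidean spaces $\X,\Y$, let $\CC(\X,\Y)$ be the class of closed convex set-valued functions from $\X$ to $\Y$ with nonempty graph. For $F\in\CC(\X,\Y)$, put $\varphi_{F,y^\ast}(x)\coloneqq\inf_{y\in F(x)}\ip{y^\ast,y}$ and define the kernel
\[
F^\cj(x^\ast,y^\ast)\coloneqq\varphi^\ast_{F,y^\ast}(x^\ast)=\sup_{(x,y)\in\gr F}\big(\ip{x^\ast,x}-\ip{y^\ast,y}\big).
\]
We call $F^\cj$ the \emph{conjugate} of $F$.

\begin{definition}
Let $F\in\CC(\Y,\Z)$ and $G\in\CC(\X,\Y)$. The pair $(F,G)$ is \emph{compatible} if $\rge G\cap\dom F\neq\emptyset$. Its \emph{composition} $F\circ G\in\CC(\X,\Z)$ is then the function with graph $\cl\gr(FG)$. A compatible pair is
\begin{enumerate}[(i)]
\item \emph{qualified} if $\ri(\rge G)\cap\ri(\dom F)\neq\emptyset$ or both $F,G$ are polyhedral;
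\item \emph{closed} if $F\circ G=FG$;
\item \emph{regular} if it is qualified and closed.
\end{enumerate}
\end{definition}

Compatible pairs of polyhedral functions are regular, and so are pairs in which one member is an affine bijection.

\begin{remark}
For any ordering cone on $\Y$, the closed convex lattice-valued functions of \citet{ham09} with nonempty domain belong to $\CC(\X,\Y)$. Their lattice-valued conjugate at $(x^\ast,y^\ast)$ is $\{y\mid\ip{y^\ast,y}\geq-F^\cj(x^\ast,y^\ast)\}$. The composition in \citet{ararat} lies between $FG$ and $F\circ G$, so it has the same conjugate as $F\circ G$.
\end{remark}

The next result is a form of Fenchel's duality theorem.

\begin{proposition}[{\citealp[Theorem~31.1]{rock}; \citealp[Theorem~4.6]{nam}}]\label{prop:classical}
For every compatible pair, $(F\circ G)^\cj\leq F^\cj\star G^\cj$. For a qualified pair, equality holds and the infimum is attained.
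\end{proposition}

\subsection{Representations}

Let $e_1,\dots,e_n$ be the unit vectors of $\R^n$. Let $d_a$ and $\epsilon_a$ be the matrices that multiply the $a$th coordinate by $2$ and by $-1$, respectively. For $a\neq b$, let $g_{ab}x\coloneqq x+x_be_a$. A \emph{representation} is a linear action of $GL_n(\R)$ on a finite-dimensional real linear space $N$; it need not be continuous. For $\lambda\in\mathbb Z^n$, we set
\[
N[\lambda]\coloneqq\{v\in N\mid d_av=2^{\lambda_a}v\text{ for every }a\},
\]
and call $\lambda$ a \emph{weight} of $N$ if $N[\lambda]\neq\{0\}$. The following facts are classical; see \citet{steinberg} for the automatic regularity on which they rest.

\begin{lemma}\label{lem:sl2}
Let $N$ be a representation and let $a\neq b$.
\begin{enumerate}[(i)]
\item The action of $d_ad_b^{-1}$ is diagonalizable with eigenvalues $2^h$, $h\in\mathbb Z$, and $\epsilon_a\epsilon_b$ acts as $(-1)^h$ on the eigenspace of $2^h$.
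\item The action of $g_{ab}$ is unipotent. Its logarithm $E_{ab}$ maps $N[\lambda]$ into $N[\lambda+e_a-e_b]$, and it is injective on $N[\lambda]$ if $\lambda_a<\lambda_b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi$ be the action of the copy of $SL_2(\mathbb Q)$ in the coordinates $a,b$, and put $g(t)\coloneqq\left(\begin{smallmatrix}1&t\\0&1\end{smallmatrix}\right)$. Since $g(t)$ is conjugate to $g(t)^4$, taking fourth powers permutes the eigenvalues of $\pi(g(t))$. Hence they are $c$th roots of unity, where $c=4^{(\dim N)!}-1$. As $g(t)=g(t/c)^c$, the operator $\pi(g(t))$ is unipotent. Its logarithm is additive in $t\in\mathbb Q$, so $\pi(g(t))$ is a polynomial in $t$. The same holds for $\pi(g(t)^\top)$. Every $A\in SL_2(\mathbb Q)$ with $A_{21}\neq0$ equals
\[
g\big((A_{11}-1)/A_{21}\big)\,g(A_{21})^\top g\big((A_{22}-1)/A_{21}\big).
\]
Thus $\pi$ is continuous at such $A$, hence everywhere, and it extends to a continuous action of $SL_2(\R)$. Such an action is a direct sum of symmetric powers of $\R^2$ \citep[Lecture~11]{fh}, for which (i) and the injectivity in (ii) are immediate. The shift of weights follows from $d_ag_{ab}d_a^{-1}=d_b^{-1}g_{ab}d_b=g_{ab}^2$ and the fact that the remaining $d_j$ commute with $g_{ab}$.
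\end{proof}

\section{Transforms with a chain rule}\label{sec:main}

We now replace the conjugate by an unknown.

\begin{definition}\label{def:transform}
A \emph{transform} $\sharp$ assigns a finite-dimensional real linear space $\X^\sharp$ to each Euclidean space $\X$, and a kernel $F^\sharp$ from $\X^\sharp$ to $\Y^\sharp$ to each $F\in\CC(\X,\Y)$, in such a way that $\id^\sharp=\delta$. It \emph{satisfies the chain rule} for a compatible pair $(F,G)$ if
\[
(F\circ G)^\sharp=F^\sharp\star G^\sharp.
\]
It is \emph{trivial} if $F^\sharp$ depends only on $\X,\Y$. Two transforms $\sharp,\flat$ are \emph{equivalent} if there are affine bijections $\alpha_\X\colon\X^\sharp\to\X^\flat$ and affine functions $\gamma_\X\colon\X^\sharp\to\R$ such that
\[
F^\sharp(s,t)=F^\flat(\alpha_\X(s),\alpha_\Y(t))+\gamma_\X(s)-\gamma_\Y(t)
\]
for all $\X,\Y$ and $F\in\CC(\X,\Y)$.
\end{definition}

Equivalent transforms satisfy the chain rule for the same pairs. For integers $r,k,l\geq0$, the \emph{standard transform of type $(r,k,l)$} is given by $\X^\sharp=\R^r\times\X^k\times(\X^\ast)^l$ and
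\begin{equation}\label{eq:standard}
F^\sharp\big((u,x,x^\ast),(u',y,y^\ast)\big)=\delta(u,u')+\sum_{i=1}^kI_{\gr F}(x_i,y_i)+\sum_{j=1}^l\varphi^\ast_{F,y_j^\ast}(x_j^\ast).
\end{equation}
The variable $u$ is inert: it does not interact with $F$.

\begin{proposition}\label{prop:standard}
The standard transform of type $(r,k,l)$ satisfies the chain rule for a compatible pair $(F,G)$ if and only if both of the following hold:
\begin{enumerate}[(i)]
\item $k=0$ or the pair is closed;
\item $l=0$ or $(F\circ G)^\cj=F^\cj\star G^\cj$.
\end{enumerate}
\end{proposition}

\begin{proof}
The infimum in $F^\sharp\star G^\sharp$ separates over the terms of \eqref{eq:standard}. A term of the first sum contributes $I_{\gr(FG)}$, to be compared with $I_{\gr(F\circ G)}$. A term of the second contributes $F^\cj\star G^\cj$, to be compared with $(F\circ G)^\cj$. The first two functions vanish on $\gr(FG)$, and the last two vanish at the origin. Hence the sums agree if and only if they agree term by term.
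\end{proof}

The main theorem states that there are no other solutions.

\begin{theorem}\label{thm:main}
A transform satisfies the chain rule for all regular pairs if and only if it is equivalent to a standard transform. The type $(r,k,l)$ is uniquely determined.
\end{theorem}

We postpone the proof to Section~\ref{sec:proof} and first answer the two questions of the introduction.

\begin{corollary}\label{cor:unique}
A transform satisfies the chain rule for all qualified pairs if and only if it is equivalent to a standard transform of type $(r,0,l)$. If, in addition, $\dim\X^\sharp=\dim\X$ for all $\X$, then it is equivalent to the conjugate.
\end{corollary}

\begin{proof}
The first coordinate projection and the set $\{y\in\R^2_+\mid y_1y_2\geq1\}$ form a qualified pair that is not closed. The first claim now follows from Theorem~\ref{thm:main} and Propositions~\ref{prop:classical},~\ref{prop:standard}. The dimension condition means that $r=0$ and $l=1$.
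\end{proof}

\begin{corollary}\label{cor:gap}
\begin{enumerate}[(i)]
\item A nontrivial transform that satisfies the chain rule for all qualified pairs satisfies it for exactly the same compatible pairs as the conjugate.
\item A transform that satisfies the chain rule for all closed pairs has type $(r,k,0)$.
\item A transform that satisfies the chain rule for all compatible pairs is trivial.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), we have $k=0$ and $l\geq1$, so Proposition~\ref{prop:standard} applies. For (ii), let $C=\{y\in\R\times\R^2_+\mid y_1^2\leq y_2y_3\}$. Let $F(y)=\{y_1\}$ if $y_2=0$ and $F(y)=\emptyset$ otherwise. Then $FC=\{0\}$, so the pair is closed and $(F\circ C)^\cj(0,1)=0$. The value $F^\cj(y^\ast,1)$ is finite only for $y^\ast=(1,t,0)$, $t\in\R$. No such vector lies in $C^+$, because $(-1,\varepsilon,1/\varepsilon)\in C$ for all $\varepsilon>0$. Hence $(F^\cj\star C^\cj)(0,1)=+\infty$, which forces $l=0$. Part (iii) follows from (ii) and Corollary~\ref{cor:unique}.
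\end{proof}

The definitions of $\CC(\X,\Y)$, $F\circ G$, $F^\cj$, and $\star$ also make sense for Hausdorff locally convex spaces and their topological duals. In that setting, a normalization on linear functionals reduces uniqueness to the Euclidean case.

\begin{corollary}\label{cor:lcs}
Suppose that a function $F^\sharp\colon\X^\ast\times\Y^\ast\to(-\infty,+\infty]$ is given for all Hausdorff locally convex spaces $\X,\Y$ and all $F\in\CC(\X,\Y)$, with the following properties:
\begin{enumerate}[(a)]
\item On Euclidean spaces, $\sharp$ is a transform satisfying the chain rule for all qualified pairs.
\item $F^\sharp=F^\cj$ if $F$ or $F^{-1}$ is a continuous linear functional.
\item The chain rule holds for $(F,G)$ if $F$ or $G^{-1}$ is a continuous linear functional.
\end{enumerate}
Then there is $c\neq0$ such that $F^\sharp(x^\ast,y^\ast)=F^\cj(cx^\ast,cy^\ast)$ for all $F,x^\ast,y^\ast$.
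\end{corollary}

\begin{proof}
By Corollary~\ref{cor:unique}, $H^\sharp(s,t)=H^\cj(\alpha(s),\alpha(t))+\gamma(s)-\gamma(t)$ for all $H\in\CC(\R,\R)$, with $\alpha,\gamma$ as in Definition~\ref{def:transform}. Applying (b) to $x\mapsto2x$ shows that $\alpha(s)=cs$ and that $\gamma$ is constant. Given $F,x^\ast,y^\ast$, take $H=y^\ast\circ(F\circ(x^\ast)^{-1})$. By (b) and (c), $H^\sharp(1,1)=F^\sharp(x^\ast,y^\ast)$. The graph of $H$ is the closure of the image of $\gr F$ under $x^\ast\times y^\ast$, so $H^\cj(c,c)=F^\cj(cx^\ast,cy^\ast)$.
\end{proof}

Kernels between Euclidean spaces are the proper closed convex bifunctions of \citet{rock}. Their transforms can be classified as well. Below, $f^\ast$ is the Legendre-Fenchel transform of $f$ in both variables, and $0f\coloneqq I_{\dom f}$.

\begin{theorem}\label{thm:scalar}
Let $\sharp$ assign a finite-dimensional linear space $\X^\sharp$ to each Euclidean space $\X$, and a kernel $f^\sharp$ from $\X^\sharp$ to $\Y^\sharp$ to each kernel $f$ from $\X$ to $\Y$, with $\delta^\sharp=\delta$. Suppose that $(f'\star f)^\sharp=(f')^\sharp\star f^\sharp$ whenever $f'\star f$ is a kernel and either $f,f'$ are polyhedral or the projections of their domains to the intermediate space have a common relative interior point. Then, up to equivalence, $\X^\sharp=\R^r\times\X^k\times(\X^\ast)^l$ and
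\[
f^\sharp\big((u,x,x^\ast),(u',y,y^\ast)\big)=\delta(u,u')+\sum_{i=1}^k\beta_if(x_i,y_i)+\sum_{j=1}^l(\mu_jf)^\ast(x^\ast_j,-y^\ast_j)
\]
for some integers $r,k,l\geq0$ and constants $\beta_i>0$, $\mu_j\geq0$.
\end{theorem}

In particular, an injective solution with $\dim\X^\sharp=\dim\X$ is, up to equivalence and a positive factor, either the identity or the Legendre-Fenchel transform.

\begin{remark}\label{rem:sharp}
The following examples explain the hypotheses of Theorem~\ref{thm:main}. None of them is equivalent to a standard transform.
\begin{enumerate}[(i)]
\item The kernels $F^\cj(x^\ast,y^\ast)+|u-u'|$, $u,u'\in\R$, satisfy the chain rule for qualified pairs, but $\id^\sharp\neq\delta$.
\item The functions $I_{\dom F^\cj}$ satisfy it for qualified pairs, but need not be closed.
\item The indicator functions of the sets of all $((x,x^\ast),(y,y^\ast))$ such that $(x,y)$ attains the supremum defining $F^\cj(x^\ast,y^\ast)$ satisfy it for regular pairs, but need not be convex.
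\item The conjugate of the function with graph $\aff\gr F$ satisfies it under the relative interior condition, but not for all compatible polyhedral pairs.
\end{enumerate}
\end{remark}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:scalar}}\label{sec:proof}

We fix a transform that satisfies the chain rule for all regular pairs. We determine it successively on linear functions, on cones, and on a single point.

Put $S_n\coloneqq(\R^n)^\sharp$. Let $\Psi(F)$ be the convex set-valued function with graph $\dom F^\sharp$. Then $\Psi(\id)=\id$ and $\Psi(FG)=\Psi(F)\Psi(G)$ for regular pairs. By Lemma~\ref{lem:retract}(ii), each affine bijection $g$ of $\R^n$ satisfies
\begin{equation}\label{eq:unit}
g^\sharp(s,t)=\delta(\Psi(g)(s),t)+c_g(s),
\end{equation}
where $\Psi(g)$ is an affine bijection and $c_g$ is an affine function. The linear parts of the maps $\Psi(g)$, $g\in GL_n(\R)$, form a representation, which we denote by $N_n$.

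Throughout, $o\colon\R^0\to\R^n$ and $\zeta\colon\R^n\to\R^0$ are the zero maps. We also use the linear functions from $\R^n$ to $\R^{n+1}$ given by
\[
J_0(x)\coloneqq\{(x,0)\},\qquad J_1(x)\coloneqq\{x\}\times\R.
\]

\subsection{The dual variables}

Call a linear set-valued function $J$ an \emph{embedding} if $J^{-1}J=\id$. Invertible matrices, subspaces (as functions on $\R^0$), $J_0$, and $J_1$ are embeddings, and so are products of embeddings.

\begin{lemma}\label{lem:Q}
To each embedding $J$ from $\R^n$ to $\R^m$, one can attach a subspace $V_J\subseteq N_m$ and a linear surjection $\vartheta_J\colon V_J\to N_n$ such that
\begin{equation}\label{eq:Q}
V_{JJ'}=\vartheta_J^{-1}(V_{J'}),\qquad\vartheta_{JJ'}=\vartheta_{J'}\vartheta_J,
\end{equation}
and such that, for $g\in GL_n(\R)$, we have $V_g=N_n$ and $\vartheta_g$ is the action of $g^{-1}$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:retract}(i), applied to $\Psi(J^{-1})\Psi(J)=\id$, gives an affine surjection $\theta_J$ from the convex set $B_J\coloneqq\rge\Psi(J)\cap\dom\Psi(J^{-1})$ onto $S_n$. A point $t$ lies in $B_{JJ'}$ if and only if $\Psi(J)^{-1}(t)$ meets $\rge\Psi(J')$ and $\Psi(J^{-1})(t)$ meets $\dom\Psi((J')^{-1})$. In that case $t\in B_J$ and both sets equal $\{\theta_J(t)\}$. Hence $B_{JJ'}=\theta_J^{-1}(B_{J'})$ and $\theta_{JJ'}=\theta_{J'}\theta_J$.

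Let $\bar\theta_J$ be the affine extension of $\theta_J$ to $\aff B_J$. Since $\theta_J(\ri B_J)=\ri S_n=S_n$, the convex set $\bar\theta_J^{-1}(B_{J'})$ meets $\ri B_J$. Intersecting it with $B_J$ therefore does not change its affine hull, and $\aff B_{JJ'}=\bar\theta_J^{-1}(\aff B_{J'})$. Take $V_J$ to be the subspace parallel to $\aff B_J$ and $\vartheta_J$ to be the linear part of $\bar\theta_J$.
\end{proof}

For invertible matrices $g,h$, it follows from \eqref{eq:Q} that
\begin{equation}\label{eq:equiv}
gJ=Jh\quad\Longrightarrow\quad gV_J=V_J\ \text{ and }\ \vartheta_Jg=h\vartheta_J.
\end{equation}
In particular, $g_{ab}J=J$ implies $E_{ab}V_J\subseteq\ker\vartheta_J$.

\begin{lemma}\label{lem:weights}
We have $N_n=N_n[0]\oplus P_n\oplus D_n$, where $P_n\coloneqq\bigoplus_aN_n[e_a]$ and $D_n\coloneqq\bigoplus_aN_n[-e_a]$. The matrix $-\id$ acts as $1$ on $N_n[0]$ and as $-1$ on $P_n\oplus D_n$.
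\end{lemma}

\begin{proof}
We have $d_ad_{n+1}^{-1}J_0=J_0d_a$ and $\epsilon_a\epsilon_{n+1}J_0=J_0\epsilon_a$ for $a\leq n$. By \eqref{eq:equiv} and Lemma~\ref{lem:sl2}(i), the commuting matrices $d_a$ act diagonalizably on $N_n$, we have $N_n=\bigoplus_\lambda N_n[\lambda]$, and $\epsilon_a$ acts as $(-1)^{\lambda_a}$ on $N_n[\lambda]$. It remains to find the weights.

Let $O_n\coloneqq V_o\subseteq N_n$ and $K_n\coloneqq\ker\vartheta_o$. By \eqref{eq:equiv}, both subspaces are invariant, and the action on $O_n/K_n$ is trivial. Let $O'\subseteq N_{n+1}$ be the subspace attached to the embedding $\R e_{n+1}=J_1o$. By \eqref{eq:Q},
\[
O_{n+1}=\vartheta_{J_0}^{-1}(O_n),\qquad O'=\vartheta_{J_1}^{-1}(O_n).
\]
Both $\{0\}$ and $\R e_{n+1}$ factor through the embedding $J\colon\R\to\R^{n+1}$, $t\mapsto te_{n+1}$. Hence $O_{n+1}$ and $O'$ lie between $\ker\vartheta_J$ and $V_J$. As $d_1,\dots,d_n$ act trivially on $V_J/\ker\vartheta_J$, we obtain
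\begin{equation}\label{eq:compare}
O_{n+1}\cap N_{n+1}[\lambda']=O'\cap N_{n+1}[\lambda']\quad\text{whenever }(\lambda'_1,\dots,\lambda'_n)\neq0.
\end{equation}

Let $\lambda\neq0$ be a weight of $N_n/O_n$, and choose $v\in N_n[\lambda]\setminus O_n$. For $i\in\{0,1\}$, we have $d_aJ_i=J_id_a$ for $a\leq n$ and $d_{n+1}J_i=J_i$. Thus $v$ has a preimage $v_i\in N_{n+1}[(\lambda,0)]$ under $\vartheta_{J_i}$. Then $v_0\notin O_{n+1}$ and $v_1\notin O'$. By \eqref{eq:compare}, also $v_1\notin O_{n+1}$.

Since $g_{a,n+1}J_0=J_0$, we have $E_{a,n+1}v_0\in\ker\vartheta_{J_0}\subseteq O_{n+1}$. Lemma~\ref{lem:sl2}(ii), applied to $N_{n+1}/O_{n+1}$, gives $\lambda_a\geq0$ for every $a$. Choose $a$ with $\lambda_a>0$. The same lemma gives $E_{n+1,a}v_1\notin O_{n+1}$. On the other hand, $g_{n+1,a}J_1=J_1$, so $E_{n+1,a}v_1\in\ker\vartheta_{J_1}\subseteq O'$. This vector has weight $(\lambda-e_a,1)$, and \eqref{eq:compare} forces $\lambda=e_a$.

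This argument used only the properties in Lemma~\ref{lem:Q}. They are shared by the dual spaces $N_n^\ast$ with the contragredient actions, the subspaces $(\ker\vartheta_J)^\perp$, and the maps that send $\phi\in(\ker\vartheta_J)^\perp$ to the unique $\phi'$ with $\phi'\vartheta_J=\phi|_{V_J}$. Indeed, \eqref{eq:Q} for these data follows from $\ker\vartheta_{JJ'}=\vartheta_J^{-1}(\ker\vartheta_{J'})$. Hence the nonzero weights of $N_n^\ast/K_n^\perp=K_n^\ast$ are among the $e_a$, and those of $K_n$ are among the $-e_a$. Every weight of $N_n$ occurs in $K_n$, $O_n/K_n$, or $N_n/O_n$, so the proof is complete.
\end{proof}

\subsection{Linear functions}

Let $R_a$ be the identity of $\R^{n+1}$ restricted to the hyperplane $\{x_a=0\}$. Let $\omega_{ab}\coloneqq g_{ab}g_{ba}^{-1}g_{ab}$, a quarter turn in the coordinates $a,b$. Then
\begin{equation}\label{eq:R}
R_aR_a=R_a,\qquad R_b=\omega_{ab}R_a\omega_{ab}^{-1},\qquad J_0^{-1}R_{n+1}J_0=\id.
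\end{equation}

\begin{lemma}\label{lem:normal}
After passing to an equivalent transform, $S_n=\U\times P_n\times D_n$ with $\U\coloneqq S_0$, and every linear $L$ satisfies
\[
L^\sharp\big((u,p,q),(u',p',q')\big)=\delta(u,u')+I_{\gr P(L)}(p,p')+I_{\gr D(L)}(q,q').
\]
Here $P(L),D(L)$ are linear, and both $P$ and $D$ preserve identities and products. For $g\in GL_n(\R)$, the maps $P(g),D(g)$ are the actions of $g$ on $P_n,D_n$.
\end{lemma}

\begin{proof}
Let $\nu\coloneqq\Psi(-\id)$ and $c\coloneqq c_{-\id}$, so that $c(s)+c(\nu s)=0$. Replacing each $F^\sharp(s,t)$ by $F^\sharp(s,t)-c(s)/2+c(t)/2$, we may assume that $c=0$. Since $L$ commutes with $-\id$, we get
\begin{equation}\label{eq:even}
L^\sharp(\nu s,\nu t)=L^\sharp(s,t).
\end{equation}
The fixed points of the affine involution $\nu$ form a nonempty affine subspace $S_n^+$. By Lemma~\ref{lem:weights}, it is parallel to $N_n[0]$, and addition identifies $S_n^+\times P_n\times D_n$ with $S_n$. Let $L^+$ be the restriction of $L^\sharp$ to fixed points in both variables, and let $\Psi^+(L)$ have graph $\dom L^+$. By \eqref{eq:even} and convexity, averaging a point with its image under $\nu$ does not increase $L^\sharp$. Hence the $L^+$ are kernels, and $(LL')^+=L^+\star(L')^+$.

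Since $e_a-e_b$ is not a weight, the $g_{ab}$ act trivially on $N_{n+1}[0]$. Thus $\omega_{ab}$ acts on $S_{n+1}^+$ as a translation of finite order, that is, trivially. By \eqref{eq:R}, the functions $\Psi^+(R_a)$ are all equal to one idempotent. It therefore equals $\Psi^+(R_1\cdots R_{n+1})=\Psi^+(o)\Psi^+(o^{-1})$. By the last identity in \eqref{eq:R}, the identity of $S_n^+$ factors through $S_0^+=\U$. Lemma~\ref{lem:retract}(i) gives $\dim S_n^+\leq\dim\U$.

Now apply Lemma~\ref{lem:retract}(ii) to $(o^{-1})^+\star o^+=\delta$. We use the resulting bijection to identify $S_n^+$ with $\U$, and we remove the resulting affine function by an equivalence that depends only on the $\U$-components. This preserves \eqref{eq:even} and gives $o^+=(o^{-1})^+=\delta$. As $o^{-1}Lo=\id$, we get $L^+=\delta$ for every linear $L$.

In particular, $g\in GL_n(\R)$ fixes $S_n^+$ pointwise. The affine function $c_g$ is $\nu$-invariant and vanishes on $S_n^+$, so $c_g=0$. The matrix $2\,\id=d_1\cdots d_n$ acts by $(u,p,q)\mapsto(u,2p,q/2)$ and commutes with $L$. Lemma~\ref{lem:split}(ii) now gives the formula for $L^\sharp$. The remaining assertions follow from the chain rule and \eqref{eq:unit}.
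\end{proof}

\begin{lemma}\label{lem:matrix}
There are finite-dimensional linear spaces $M,M'$, unital ring homomorphisms $\rho\colon\R\to\End(M)$, $\rho'\colon\R\to\End(M')$, and linear identifications $P_n=M^n$, $D_n=(M')^n$ such that, for every matrix $A$ and all $s=(u,p,q)$, $t=(u',p',q')$,
\begin{equation}\label{eq:matrix}
A^\sharp(s,t)=(A^{-1})^\sharp(t,s)=\delta(u,u')+\delta(\rho(A)p,p')+\delta(q,\rho'(A^\top)q').
\end{equation}
Here $\rho,\rho'$ are applied entrywise.
\end{lemma}

\begin{proof}
We first treat $P$. The graphs of $P(J_i)$, $P(J_i^{-1})$, and $P(R_a)$ are invariant under $d_1,\dots,d_{n+1}$ acting on both variables, where $d_{n+1}$ acts trivially on $P_n$. Each of these functions is therefore a direct sum of components of weights $e_1,\dots,e_{n+1}$, and products are computed componentwise.

For $n\geq1$, let $k_n\coloneqq\dim P_n[e_1]$. Permuting coordinates shows that $\dim P_n[e_a]=k_n$ for all $a$. From $J_0^{-1}J_0=\id$, we get $k_n\leq k_{n+1}$. For distinct $a,b\geq2$, the matrix $\omega_{ab}$ acts trivially on $P_{n+1}[e_1]$, because $e_1\pm(e_a-e_b)$ are not weights. Hence $P(R_2),\dots,P(R_{n+1})$ have the same idempotent $e_1$-component. It equals the $e_1$-component of $P(R_2\cdots R_{n+1})$, which factors through $P_1$. By \eqref{eq:R}, the identity of $P_n[e_1]$ factors through $P_1$. Thus $k_n=k_1$ for all $n\geq1$.

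We have $J_i^{-1}J_j=\id$ for all $i,j\in\{0,1\}$. By Lemma~\ref{lem:retract}(i), for $a\leq n$, the $e_a$-components of $P(J_0)$ and $P(J_1)$ are the same isomorphism, and those of $P(J_0^{-1})$ and $P(J_1^{-1})$ are its inverse. Use these isomorphisms to identify $P_n$ with $\bigoplus_{a\leq n}P_{n+1}[e_a]$. Then each of the four functions $P(J_i)$, $P(J_i^{-1})^{-1}$ has the form $p\mapsto p+Z$ for a subspace $Z\subseteq P_{n+1}[e_{n+1}]$.

We claim that $Z=\{0\}$ for $i=0$ and $Z=P_{n+1}[e_{n+1}]$ for $i=1$. Let $n\geq1$. For $i=0$, the sets $p+Z$ are invariant under $g_{1,n+1}$. Hence $E_{1,n+1}Z\subseteq Z\cap P_{n+1}[e_1]=\{0\}$, and $Z=\{0\}$ by Lemma~\ref{lem:sl2}(ii). For $i=1$, these sets are invariant under $g_{n+1,1}$. Hence $Z\supseteq E_{n+1,1}P_{n+1}[e_1]$, which is all of $P_{n+1}[e_{n+1}]$ by injectivity and equality of dimensions. For $n=0$, use the two steps from $\R^0$ to $\R^2$. The sets $J_0J_0=\{0\}$ and $J_1J_1=\R^2$ are invariant under exchanging the coordinates. Hence so are the corresponding subspaces $Z\oplus\{0\}$ and $Z\oplus P_2[e_2]$, and the claim follows.

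Thus $P(J_0)$ is the inclusion, $P(J_1^{-1})$ is the projection, and their inverses are $P(J_0^{-1})$ and $P(J_1)$. Every matrix $A$ is a product of invertible matrices and maps of the forms $J_0$, $J_1^{-1}$. Hence $P(A)$ is a linear map and $P(A^{-1})=P(A)^{-1}$. Put $M\coloneqq P_1$. The image under $P$ of the $a$th coordinate projection is an isomorphism on $P_n[e_a]$ and vanishes on the other summands. These maps identify $P_n$ with $M^n$. Since $P_0=\{0\}$, zero maps are sent to zero maps, and so coordinate injections are sent to coordinate injections. Define $\rho(t)\coloneqq P(t\,\id_\R)$. Then the blocks of $P(A)$ are $\rho(A_{ab})$. The map $\rho$ is unital and multiplicative, and it is additive because $t+t'=(1,1)(t,t')^\top$.

For $D$, let $L^\dagger$ be the linear function with graph $\dom L^\cj$. By Proposition~\ref{prop:classical}, the assignment $L\mapsto D(L^\dagger)$ preserves identities and products. Its weights are among the $e_a$, since $d_a^\dagger=d_a^{-1}$. The argument above therefore applies to it and yields $M',\rho'$. As $(A^\top)^\dagger=A^{-1}$ and $((A^\top)^{-1})^\dagger=A$, we get $D(A^{-1})=\rho'(A^\top)=D(A)^{-1}$.
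\end{proof}

\subsection{Cartesian products and cones}

Write $W_m\coloneqq M^m\times(M')^m$, so that $S_{n+m}=S_n\times W_m$. Let $(F\times\id)(x,v)\coloneqq F(x)\times\{v\}$ for $v\in\R^m$.

\begin{lemma}\label{lem:spectator}
For every $F\in\CC(\X,\Y)$, we have $(F\times\id)^\sharp((s,w),(t,w'))=F^\sharp(s,t)+\delta(w,w')$. The analogous formula holds for $\id\times F$.
\end{lemma}

\begin{proof}
The function $F\times\id$ commutes with multiplication of the $\R^m$-component by $2$ and by $-1$. By \eqref{eq:matrix} and Lemma~\ref{lem:split}(ii), its transform is $f(s,t)+I_{\gr Q_F}(w,w')$ for a kernel $f$ and a linear set-valued function $Q_F$. With $\iota(x)\coloneqq(x,0)$ on both $\X$ and $\Y$, we have $F=\iota^{-1}((F\times\id)\iota)$, and both products come from regular pairs. Formula \eqref{eq:matrix} gives $f=F^\sharp$.

If $(F,G)$ is regular, then so is $(F\times\id,G\times\id)$; hence $Q_{FG}=Q_FQ_G$. By \eqref{eq:matrix}, $Q_A=\id$ for every matrix $A$. For a nonempty closed convex set $C$, the pair $(\zeta,C)$ is regular with $\zeta C=\id$, so $Q_C=\id$. For general $F$, choose $x\in\ri\dom F$. The pair $(F,\{x\})$ is regular and its product is the set $F(x)$, so $Q_F=\id$. The last assertion follows by permuting coordinates.
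\end{proof}

\begin{lemma}\label{lem:cone}
For each closed convex cone $C\subseteq\R^n$, there are closed convex cones $P(C)\subseteq M^n$ and $D(C)\subseteq(M')^n$ such that
\[
C^\sharp(u,(u',p,q))=\delta(u,u')+I_{P(C)}(p)+I_{D(C)}(q).
\]
\end{lemma}

\begin{proof}
Since $2C=C$, the function $C^\sharp$ is invariant under $(p,q)\mapsto(2p,q/2)$. The identity $\zeta C=\id$ gives $\inf_pC^\sharp(u,(u',p,0))=\delta(u,u')$. Replacing $p$ by $2^{-j}p$ and using closedness, we see that the infimum is attained at $p=0$. Thus $C^\sharp$ vanishes on the subspace $\{(u,(u,0,0))\mid u\in\U\}$. Being closed and convex, it is constant along this subspace. Hence $C^\sharp(u,(u',p,q))=f(u'-u,p,q)$, where $f$ is closed and convex and $f(u,0,0)=I_{\{0\}}(u)$.

Let $\Delta x\coloneqq(x,x)$. The identities $C\times C=(\id\times C)C$ and $C=\Delta^{-1}(C\times C)$ come from regular pairs. By Lemma~\ref{lem:spectator} and \eqref{eq:matrix}, they give $f(2u,p,2q)\leq2f(u,p,q)$. Using convexity, then the invariance, and then this inequality twice, we obtain
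\[
f(u,p/2,q/2)\leq\tfrac14f(4u,2p,2q)=\tfrac14f(4u,p,4q)\leq f(u,p,q).
\]
Iteration and closedness yield $f(u,p,q)\geq I_{\{0\}}(u)$. Put $P(C)\coloneqq\{p\mid f(0,p,0)\leq0\}$ and $D(C)\coloneqq\{q\mid f(0,0,q)\leq0\}$. By Lemma~\ref{lem:split}(i) and $f(0,0,0)=0$, these closed convex sets are cones, $\dom f\subseteq\{0\}\times P(C)\times D(C)$, and $f\leq0$ on the latter set.
\end{proof}

\begin{lemma}\label{lem:simplicial}
We have $\rho(t)=t\,\id$ and $\rho'(t)=t\,\id$ for all $t\in\R$. Let $k\coloneqq\dim M$ and $l\coloneqq\dim M'$. There are bases of $M,M'$ such that, under the resulting identifications $M^n=(\R^n)^k$ and $(M')^n=(\R^n)^l$, every closed convex cone $C$ satisfies $P(C)=C^k$ and $D(C)=(C^+)^l$.
\end{lemma}

\begin{proof}
The chain rule and Lemmata~\ref{lem:matrix}--\ref{lem:cone} give
\begin{align*}
P(C\times C')&=P(C)\times P(C'),&D(C\times C')&=D(C)\times D(C'),\\
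P(AC)&=\rho(A)P(C),&D(AC)&=\rho'(A^\top)^{-1}D(C),\\
P(A^{-1}C)&=\rho(A)^{-1}P(C),&D(A^{-1}C)&=\rho'(A^\top)D(C).
\end{align*}
The second line holds if $AC$ is closed, and the third if $C$ is polyhedral. If $C\subseteq C'$, then $C+C'=C'$, and the first two lines give $P(C)\subseteq P(C')$ and $D(C)\supseteq D(C')$.

Put $M_+\coloneqq P(\R_+)$. By \eqref{eq:matrix}, $P(\{0\})=\{0\}$ and $P(\R)=M$. The identities $\R_+\cap-\R_+=\{0\}$ and $\R_+-\R_+=\R$ therefore show that the closed cone $M_+$ is pointed and spans $M$. Moreover, $\rho(t)M_+=M_+$ for $t>0$. Let $v\in M_+$, and let $t_1<t<t_2$ with $t_1,t_2$ rational. Then $\rho(t)v-t_1v$ and $t_2v-\rho(t)v$ lie in $M_+$. Letting $t_1,t_2\to t$ gives $\rho(t)v=tv$. Hence $\rho(t)=t\,\id$.

Consider the cone $\{(x,y)\in\R^m_+\times\R^{m'}_+\mid\sum_ix_i=\sum_jy_j\}$. It is an inverse image of an orthant. It is also the image of the nonnegative $m\times m'$ matrices under the map that takes row and column sums. Comparing the two resulting expressions for $P$ of this cone, we get the Riesz decomposition property: if $\sum_iv_i=\sum_jv_j'$ with all terms in $M_+$, then there are $v_{ij}\in M_+$ with row sums $v_i$ and column sums $v_j'$.

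It is classical that this makes $M_+$ an orthant \citep{at}; we recall the reason. A linear dependence among generators of distinct extreme rays would give such an equality with nonzero terms on distinct extreme rays, and both sums would be nonempty by pointedness. Each $v_{ij}$ would lie on two of these rays and hence vanish, a contradiction. Since $M_+$ is generated by its extreme rays, their generators form a basis of $M$ in which $M_+=\R^k_+$.

It follows that $P(C)=C^k$ for every polyhedral cone $C=A\R^m_+$. Any finite subset of a closed convex cone $C$ lies in a polyhedral subcone, and $C$ is an intersection of polyhedral cones. By monotonicity, $P(C)=C^k$ in general. Finally, $C\mapsto D(C^+)$ is increasing and obeys, on polyhedral cones, the same rules as $P$ with $\rho'$ in place of $\rho$. The same argument gives the assertions about $\rho'$ and $D$.
\end{proof}

\subsection{Completion of the proofs}

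\begin{proof}[Proof of Theorem~\ref{thm:main}]
Sufficiency follows from Propositions~\ref{prop:classical} and~\ref{prop:standard}. The type is determined by $\dim S_0=r$, $\dim S_1=r+k+l$, and $\dim\dom o^\sharp=r+l$ for $o\colon\R^0\to\R$.

For necessity, we use the coordinates found above and identify $\U$ with $\R^r$. By Lemma~\ref{lem:simplicial}, formula \eqref{eq:standard} holds for closed convex cones. For every $F\in\CC(\X,\Y)$, the set $\gr F$ is the product of the regular pair $(\id\times F,\gr\id)$. Lemma~\ref{lem:spectator} gives
\begin{equation}\label{eq:graph}
(\gr F)^\sharp\big(u,(u',(p,p'),(q,q'))\big)=F^\sharp\big((u,p,-q),(u',p',q')\big).
\end{equation}
The standard transform satisfies the same identity. So \eqref{eq:standard} holds for $F$ as soon as it holds for the set $\gr F$. In particular, it holds whenever $\gr F$ is a cone.

Next, we compute $f\coloneqq\{1\}^\sharp$ for the set $\{1\}\subseteq\R$. This set is a translate of $\{0\}$. By \eqref{eq:unit}, $\dom f$ is an affine subspace and $f$ is affine on it. Composing $\{1\}$ with the identity restricted to $\R_+$ leaves it unchanged, so
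\[
f(u,(u',p,q'))=I_{\R^k_+}(p)+\inf_{q\leq q'}f(u,(u',p,q)).
\]
Thus $p\geq0$ on the affine set $\dom f$, so $p$ equals a constant $\beta\in\R^k_+$ there. Also, $f$ is nonincreasing in $q$, so $\dom f$ is invariant under all translations in $q$. Finally, $\zeta\{1\}=\id$ gives $f(u,(u',\beta,0))=\delta(u,u')$. Therefore, for some $\mu\in\R^l_+$,
\[
f(u,(u',p,q))=\delta(u,u')+\delta(p,\beta)-\ip{\mu,q}.
\]

Let $C\subseteq\R^n$ be a nonempty closed convex set, and put $\sigma_C(y^\ast)\coloneqq\inf_{y\in C}\ip{y^\ast,y}$. Let $H\in\CC(\R,\R^n)$ have as its graph the closed cone generated by $\{1\}\times C$. Then $H(t)=tC$ for $t>0$, the set $H(0)$ is the recession cone of $C$, and $H^\cj$ is the indicator function of $\{(t^\ast,y^\ast)\mid t^\ast\leq\sigma_C(y^\ast)\}$. The pair $(H,\{1\})$ is regular with product $C$. Hence
\begin{equation}\label{eq:sets}
C^\sharp(u,(u',y,y^\ast))=\delta(u,u')+\sum_{i=1}^kI_{H(\beta_i)}(y_i)+\sum_{j=1}^l\inf\{-\mu_jt^\ast\mid t^\ast\in\R,\ t^\ast\leq\sigma_C(y_j^\ast)\}.
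\end{equation}

We test this on $C=\{v\in\R^2\mid v_2\geq v_1^2\}$. If $\mu_j=0$, then the $j$th term of the last sum is the indicator function of $\{\sigma_C>-\infty\}=\{v^\ast\mid v_2^\ast>0\}\cup\{0\}$. This contradicts the closedness of $C^\sharp$. Next, the first coordinate projection $A$ forms a regular pair with $C$, and $AC=\R$. The chain rule at $y^\ast=0$ gives $AH(\beta_i)=\R$ for every $i$. As $AH(0)=\{0\}$, we get $\beta_i>0$.

We may thus replace the variables $y_i$ by $y_i/\beta_i$ and $y_j^\ast$ by $\mu_jy_j^\ast$ in every space. This preserves \eqref{eq:graph} and turns \eqref{eq:sets} into \eqref{eq:standard} for every nonempty closed convex set. By \eqref{eq:graph}, formula \eqref{eq:standard} holds for every $F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
The transform $F\mapsto(I_{\gr F})^\sharp$ satisfies the chain rule for regular pairs. By Theorem~\ref{thm:main}, we may assume that it is standard.

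Let $\ell(t,0)\coloneqq t$, a kernel from $\R$ to $\R^0$. It is the product of $I_{\gr\zeta}$ and the $\star$-invertible kernel $(t,t')\mapsto\delta(t,t')+t$. By Lemma~\ref{lem:retract}(ii), $\ell^\sharp$ has an affine domain and is affine on it. The identity $\ell\star I_{\{(t,t')\mid t\leq t'\}}=\ell$ gives
\[
\ell^\sharp((u,p,q),u')=I_{\R^l_+}(q)+\inf_{p'\geq p}\ell^\sharp((u,p',q),u').
\]
Together with $\ell\star I_{\gr o}=\delta$, the argument used above for $\{1\}$ yields vectors $\beta\in\R^k_+$, $\mu\in\R^l_+$ with
\[
\ell^\sharp((u,p,q),u')=\delta(u,u')+\ip{\beta,p}+\delta(q,\mu).
\]

Let $\ell_\Y((y,t),y')\coloneqq\delta(y,y')+t$. The first paragraph of the proof of Lemma~\ref{lem:spectator} applies to this kernel. It shows that $\ell_\Y^\sharp$ is the sum of $\ell^\sharp$ and the indicator function of a subspace in the variables belonging to $\Y$. This subspace is the diagonal, because $\ell_\Y\star I_{\gr J_0}=\delta$.

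Every kernel $f$ from $\X$ to $\Y$ equals $\ell_\Y\star I_{\gr F}$ with $F(x)\coloneqq\{(y,t)\mid t\geq f(x,y)\}$, and the relative interior condition holds for this product. The chain rule gives
\[
f^\sharp=\delta(u,u')+\sum_{i=1}^k\inf\{\beta_it\mid t\in\R,\ t\geq f(x_i,y_i)\}+\sum_{j=1}^lF^\cj(x_j^\ast,(y_j^\ast,\mu_j)),
\]
which is the asserted formula. Taking $f$ with a domain that is not closed shows that every $\beta_i$ is positive.
\end{proof}

\section{Conclusion}\label{sec:conc}

Among closed convex transforms with finitely many variables that preserve identities, the chain rule for qualified compositions determines set-valued conjugation up to repetition, inert variables, and affine changes. The linear dual variables, the behavior under inclusion, and the duality gaps are all consequences of this one formula. A nontrivial duality for compositions that needs no qualification must therefore give up closedness, convexity, finite dimensionality, or the normalization $\id^\sharp=\delta$. We have not classified these wider classes of transforms, and our result in locally convex spaces needs a normalization on linear functionals. Both points remain open.

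\end{document}
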